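\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Ps}{\mathbf{P}^{\star}}
\newcommand{\Gs}{\mathbf{G}^{\star}}
\newcommand{\Ds}{\mathbf{D}^{\star}}
\newcommand{\smax}{\sigma_1^{\star}}
\newcommand{\smin}{\sigma_r^{\star}}
\newcommand{\fro}[1]{\Vert #1\Vert_F}
\newcommand{\row}[1]{\Vert #1\Vert_{2,\infty}}
\newcommand{\pg}{\hat{\nabla}f}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Convergence Proof for Euclidean Distance Matrix Completion via Asymmetric Projected Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
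\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Sun that Asymmetric Projected Gradient Descent (APGD) solves the Euclidean Distance Matrix Completion (EDMC) problem at a linear rate from $\mathcal{O}(\mu^2r^3\kappa^2n\log n)$ Bernoulli samples, with no sample splitting. We write squared distances as inner products in $\mathbb{R}^{r+2}$. A three-term identity then bounds the whole sampling error of the pseudo gradient in norm, so that APGD becomes a small perturbation of gradient descent with complete data. The matrix Bernstein inequality is the only concentration result used, and no tangent space or restricted isometry property appears. The proof also allows a larger step size, which lowers the iteration count from $\mathcal{O}(\mu r\kappa^2\log(1/\varsigma))$ to $\mathcal{O}(\kappa\log(1/\varsigma))$. The original theorem is stated under the convention that all point sets are centered. We show that this convention must be enforced after trimming, and we prove what remains true when it is not.
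\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{airwise} distances determine $n$ points in $\mathbb{R}^r$ up to a rigid motion, and classical Multi-dimensional Scaling (MDS) finds the points with one eigendecomposition \cite{Dokmanic}. In sensor localization and molecular conformation only some of the distances are measured, which leads to the Euclidean Distance Matrix Completion (EDMC) problem. For incoherent points and random samples, Li and Sun \cite[Thm.~II.1]{LiSun} established a global guarantee for a factorized first-order method, the Asymmetric Projected Gradient Descent (APGD), that uses the same samples at every step. The purpose of this paper is to prove their theorem by a much shorter route.

\subsection{Preliminaries and Motivations}
A point set is a matrix $\m{P}=[\m{p}_1,\dots,\m{p}_n]^T\in\mathbb{R}^{n\times r}$. It is \emph{centered} if $\m{P}^T\m{1}=\m{0}$. Its Euclidean Distance Matrix (EDM) $\m{D}(\m{P})$ has entries $\Vert\m{p}_i-\m{p}_j\Vert_2^2$ and satisfies
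\begin{equation}\label{eq:mds}
-\tfrac12\m{J}\m{D}(\m{P})\m{J}=\m{J}\m{P}\m{P}^T\m{J},\qquad \m{J}:=\m{I}-\tfrac1n\m{1}\m{1}^T.
\end{equation}
The ground truth $\Ps$ is fixed, centered and of rank $r$, so $r\le n-1$. Put $\Gs:=\Ps\m{P}^{\star T}$ and $\Ds:=\m{D}(\Ps)$. Each unordered pair $\{i,j\}$, $i\ne j$, belongs to the sample set $\Omega$ independently with probability $p$. We observe $\mathcal{P}_\Omega\Ds$, where $\mathcal{P}_\Omega$ keeps the entries $(i,j)$ and $(j,i)$ of the sampled pairs and sets the others to zero. APGD moves against the \emph{pseudo gradient}
\begin{equation}\label{eq:pg}
\pg(\m{P}):=-\frac1p\,\m{J}\,\mathcal{P}_\Omega\big(\m{D}(\m{P})-\Ds\big)\,\m{J}\m{P}.
\end{equation}
In \cite{LiSun} this is written $\frac2p\mathcal{R}_\Omega(\m{P}\m{P}^T-\Gs)\m{P}$, where $\mathcal{R}_\Omega$ is a sampling operator on Gram matrices. That operator is not self-adjoint, and much of the original analysis goes into treating it and its adjoint on different components of the residual. This suggests the following question.

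\textbf{Q1:} \textit{Can one estimate control the entire sampling error in \eqref{eq:pg}, so that the asymmetry plays no role?}

\subsection{Related Work}
Tasissa and Lai \cite{TasissaLai} treated EDMC as matrix completion in a non-orthogonal basis and proved exact recovery by trace minimization. Smith, Cai and Tasissa \cite{SCT24} proved a tangent space Restricted Isometry Property (RIP) for $\mathcal{R}_\Omega$ and used it to analyze a Riemannian method, whose near-linear sample complexity relies on resampling. A later Riemannian analysis is \cite{SCT25}, and \cite{GTK} gives a local guarantee for reweighted least squares. The recent landscape results \cite{Criscitiello,YanZhao} concern the s-stress function with all distances known. These works study algorithms other than APGD.

The only earlier proof of the APGD theorem that we know is the one in \cite{LiSun}. It follows the regularity condition approach used for matrix completion in \cite{ChenWainwright,ZhengLafferty}. Restricted strong convexity and restricted smoothness are proved separately, and each is split into four terms. Bounding these terms takes the RIP of $\mathcal{R}_\Omega$ \cite{SCT24}, the RIP of $\mathcal{P}_\Omega$ \cite{CandesRecht}, a sharp random graph bound \cite{BvH}, and three further uniform estimates \cite[Lemmas B.1, B.2, C.5]{LiSun}. The error bound for the initialization is quoted from earlier work. Table~\ref{tab} compares this with the present proof.

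\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.2}
\caption{Comparison of the two proofs}\label{tab}
\begin{tabular}{lll}
\hline
 & Li and Sun \cite{LiSun} & This work\\ \hline
Concentration results quoted & Bernstein, two RIPs, random graph bound, initialization bound & Bernstein\\
Terms in the local analysis & $4+4$ & $3$\\
Sample complexity & $\mathcal{O}(\mu^2r^3\kappa^2n\log n)$ & $\mathcal{O}(\mu^2r^3\kappa^2n\log n)$\\
Largest step size & $1/(168c_I\mu r\kappa\smax)$, $c_I>4$ & $1/(14\smax)$\\
Iterations to accuracy $\varsigma$ & $336c_I\mu r\kappa^2\log(1/\varsigma)$ & $14\kappa\log(1/\varsigma)$\\ \hline
\end{tabular}
\end{table}

The individual tools used below are known. The rank $r+2$ factorization of an EDM is classical \cite{Gower,Dokmanic}. Lemma~\ref{lem:had} is a form of the deterministic inequality of Chen and Li \cite{ChenLi}, which has roots in Bhojanapalli and Jain \cite{BJ} and is also an ingredient of \cite{LiSun}. Bernstein's inequality is applied row by row to the fixed ground truth in \cite[App.~D-B]{LiSun}; we apply it to a lifted version. Lemma~\ref{lem:proc} and the complete-data computation are variants of arguments in \cite{Tu,GJZ}, and trimming is handled as in \cite{ChenWainwright,ZhengLafferty}. Comparing a sampled iteration with its population version is a common strategy, see, e.g., \cite{BWY}.

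\subsection{Major Contributions and Organization}
\begin{itemize}
\item We answer \textbf{Q1} with Lemma~\ref{lem:noise}. It bounds the Frobenius norm of the sampling error in \eqref{eq:pg} by a small multiple of $\fro{\m{P}-\Ps}$, for all incoherent $\m{P}$ at once. Its proof is the identity \eqref{eq:three} followed by one line per term. It replaces both RIPs and the three uniform estimates, and yields the theorem of \cite{LiSun} for a wider range of step sizes.
\item We settle the role of centering. The convention of \cite{LiSun} that point sets are centered is not preserved by trimming. Proposition~\ref{prop} shows that the claimed rate can fail if the convention is not enforced, although the EDM is still recovered. The proof of the main theorem does not use this proposition.
\end{itemize}

\textit{Organization:} Section~\ref{sec:main} states the theorem and derives it from two lemmas, on initialization and on local contraction. Section~\ref{sec:end} concludes. Appendices~\ref{app:init}--\ref{app:support} complete the proof of the theorem, and Appendix~\ref{app:prop} proves Proposition~\ref{prop}.

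\textit{Notation:} $\Vert\cdot\Vert$, $\fro{\cdot}$ and $\row{\cdot}$ are the spectral norm, the Frobenius norm and the largest Euclidean row norm. The Hadamard product is $\circ$, the $r$-th singular value is $\sigma_r(\cdot)$, and $O(r)$ is the orthogonal group. The rows of a matrix $\m{A}$ are $\m{a}_i^T$.

\section{Mathematical Setup and Main Result}\label{sec:main}
Let $\smax\ge\dots\ge\smin>0$ be the nonzero eigenvalues of $\Gs$, and let $\kappa:=\smax/\smin$. Of the standard incoherence condition with parameter $\mu\ge1$ we need only the consequence
\begin{equation}\label{eq:inc}
\row{\Ps}\le\tau:=\sqrt{\mu r\smax/n}.
\end{equation}
The error of a point set is $\dist(\m{P},\Ps):=\min_{\bpsi\in O(r)}\fro{\m{P}-\Ps\bpsi}$. We write $\Delta:=\m{P}-\Ps\bpsi$ for a minimizing $\bpsi$, and $\Delta_k$ when $\m{P}=\m{P}_k$.

The trimming map $\mathcal{P}_I$ rescales every row longer than $\tau$ to length $\tau$. It is the Euclidean projection onto the convex set $\{\m{P}:\row{\m{P}}\le\tau\}$. As in \cite[Sec.~II]{LiSun}, all iterates are taken to be centered. The pseudocode there leaves this convention implicit, while Algorithm~\ref{alg} writes it out as a factor $\m{J}$ after each trimming; see Section~\ref{sec:why}. The map $\mathcal{T}_r$ is the rank $r$ truncated singular value decomposition.

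\begin{algorithm}[ht]
\caption{APGD \cite{LiSun}, with the centering convention written out}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sampled distances $\mathcal{P}_\Omega\Ds$, radius $\tau$, step size $\eta$.
\STATE One-step MDS: $\m{P}_0\m{P}_0^T=\mathcal{T}_r(\hat{\m{G}})$, where $\hat{\m{G}}:=-\frac1{2p}\m{J}(\mathcal{P}_\Omega\Ds)\m{J}$. Set $\m{P}_1=\m{J}\mathcal{P}_I(\m{P}_0)$.
\FOR{$k=1,2,\dots$}
\STATE $\m{P}_{k+1}=\m{J}\mathcal{P}_I\big(\m{P}_k-\eta\pg(\m{P}_k)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}
\begin{theorem}\label{thm}
Assume \eqref{eq:inc}, let $\beta>2$, and let $p\ge C_\beta\,\mu^2r^3\kappa^2\log n/n$ with $C_\beta:=5\cdot10^5(\beta+3)$. With probability at least $1-n^{1-\beta}$, for every step size with $0<\eta':=\eta\smin/2\le1/(28\kappa)$ and every $k\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\fro{\Delta_k}^2\le(1-\eta')^{2(k-1)}\fro{\Delta_0}^2\le(1-\eta')^{k-1}\,\frac{7\smin}{80}.
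\end{equation}
With the largest step size, $\fro{\Delta_k}^2\le\varsigma\fro{\Delta_0}^2$ as soon as $k-1\ge14\kappa\log(1/\varsigma)$.
\end{theorem}

This contains \cite[Thm.~II.1]{LiSun}, which asserts the outer inequality of \eqref{eq:rate} for $\eta'\le1/(336c_I\mu r\kappa^2)$, $c_I>4$, with probability at least $1-cn^{1-\beta}-n^{2-\beta}$. We have not optimized $C_\beta$. The proof uses a normalization, a lifting and one event.

\textit{Normalization.} Replacing $(\Ps,\eta)$ by $(t\Ps,\eta/t^2)$ multiplies $\tau$ and all iterates by $t$ and leaves $\mu,\kappa,\eta'$ unchanged. From now on we assume $\tau=1/2$, and we put
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\smin}{100\sqrt r}=\frac{n}{400\mu r^{3/2}\kappa}.
\end{equation}

\textit{Lifting.} For $\m{x}\in\mathbb{R}^r$ define two vectors in $\mathbb{R}^{r+2}$,
\begin{equation*}
\m{u}(\m{x}):=(1,\ \Vert\m{x}\Vert_2^2,\ \sqrt2\,\m{x}),\qquad
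\m{v}(\m{x}):=(\Vert\m{x}\Vert_2^2,\ 1,\ -\sqrt2\,\m{x}).
\end{equation*}
Then $\langle\m{u}(\m{x}),\m{v}(\m{y})\rangle=\Vert\m{x}-\m{y}\Vert_2^2$. On the unit ball both maps have norm $1+\Vert\m{x}\Vert_2^2\le2$ and Lipschitz constant at most $\sqrt{4+2}\le3$. Applying them to the rows of $\m{P}$ gives matrices $\m{U},\m{V}$, and applying them to the rows of $\Ps$ gives $\m{U}_\star,\m{V}_\star$. Thus
\begin{equation}\label{eq:lift}
\m{D}(\m{P})=\m{U}\m{V}^T,\qquad \Ds=\m{U}_\star\m{V}_\star^T.
\end{equation}

\textit{The event.} Let $\delta_{ij}$ be the indicator of $\{i,j\}\in\Omega$. Let $\m{W}$ be the symmetric matrix with zero diagonal and $W_{ij}:=\delta_{ij}/p-1$ for $i\neq j$. For every $\m{D}$ with zero diagonal,
\begin{equation}\label{eq:W}
\tfrac1p\mathcal{P}_\Omega\m{D}=\m{D}+\m{W}\circ\m{D}.
\end{equation}
Let $\mathcal{E}$ be the event that
\begin{equation}\label{eq:E}
\Vert\m{W}\Vert\le\lambda\quad\text{and}\quad\max_i\fro{\m{M}_i}\le\lambda,
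\qquad\text{where }\ \m{M}_i:=\sum_{j}W_{ij}\,\m{v}(\m{p}_j^\star)\,\m{p}_j^{\star T}.
\end{equation}
Bernstein's inequality gives $\mathbb{P}(\mathcal{E})\ge1-n^{1-\beta}$ (Lemma~\ref{lem:event}). Everything else is deterministic and is contained in the next two lemmas. The region of incoherence and contraction is
\begin{equation*}
\mathcal{B}:=\big\{\m{P}:\ \m{P}^T\m{1}=\m{0},\ \row{\m{P}}\le1,\ \fro{\Delta}^2\le\tfrac7{80}\smin\big\}.
\end{equation*}

\begin{lemma}\label{lem:init}
On $\mathcal{E}$, the matrix $\mathcal{T}_r(\hat{\m{G}})$ is positive semidefinite, so $\m{P}_0$ exists, and $\fro{\Delta_0}\le0.08\sqrt{\smin}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\begin{lemma}\label{lem:step}
On $\mathcal{E}$, for all $\m{P}\in\mathcal{B}$ and $0<\eta\le1/(14\smax)$,
\begin{equation*}
\fro{\Delta-\eta\pg(\m{P})}\le(1-\eta\smin/2)\fro{\Delta}.
\end{equation*}
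\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
Work on $\mathcal{E}$, and note that $\eta'\le1/(28\kappa)$ means $\eta\le1/(14\smax)$. Both $\mathcal{P}_I$ and $\m{J}$ are projections onto convex sets that contain every $\Ps\bpsi$, so neither increases $\dist(\cdot,\Ps)$. Every output of $\m{J}\mathcal{P}_I$ is centered and has rows of norm at most $2\tau=1$. Hence $\fro{\Delta_1}\le\fro{\Delta_0}$, and $\m{P}_1\in\mathcal{B}$ by Lemma~\ref{lem:init}. If $\m{P}_k\in\mathcal{B}$, then Lemma~\ref{lem:step} gives
\begin{equation*}
\fro{\Delta_{k+1}}\le\fro{\Delta_k-\eta\pg(\m{P}_k)}\le(1-\eta')\fro{\Delta_k},
\end{equation*}
and so $\m{P}_{k+1}\in\mathcal{B}$. Induction and $0.08^2\le7/80$ give \eqref{eq:rate}. The iteration count follows from $1-\eta'\le e^{-\eta'}$.\qed

\begin{remark}
In \cite[Remark II.2]{LiSun}, the factor $\mu r$ in the step size is traced to one term of the restricted smoothness estimate. Here smoothness is needed only for the complete-data gradient, so that factor does not arise.
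\end{remark}

\subsection{Why Centering Is Needed}\label{sec:why}
The analysis in \cite{LiSun} uses $\mathbb{E}\pg(\m{P})=2(\m{P}\m{P}^T-\Gs)\m{P}$, which is an identity for centered $\m{P}$. Trimming can move the centroid, and a pseudo gradient step cannot move it back, because
\begin{equation}\label{eq:transl}
\pg(\m{P})=\pg(\m{J}\m{P})=\m{J}\pg(\m{P}).
\end{equation}
If the pseudocode of \cite{LiSun} is run without the convention, the iterates are
\begin{equation*}
\m{Y}_1=\mathcal{P}_I(\m{P}_0),\qquad \m{Y}_{k+1}=\mathcal{P}_I\big(\m{Y}_k-\eta\pg(\m{Y}_k)\big).
\end{equation*}
The same two lemmas describe this sequence. Let $e_k:=\dist(\m{J}\m{Y}_k,\Ps)\le\dist(\m{Y}_k,\Ps)$ be its error up to rigid motions.

\begin{proposition}\label{prop}
Under the assumptions of Theorem~\ref{thm} the following hold.
\begin{enumerate}
\item[(i)] On $\mathcal{E}$ we have $e_k\to0$, and hence $\m{D}(\m{Y}_k)\to\Ds$.
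\item[(ii)] Suppose also that $\row{\Ps}\le0.9\tau$, as can always be arranged by using $1.25\mu$ in place of $\mu$. Then on $\mathcal{E}$ the bound \eqref{eq:rate} holds with $e_k$ in place of $\fro{\Delta_k}$.
\item[(iii)] Without such slack the bound can fail. Fix $\eta'\in(0,1/28]$. For arbitrarily large $n$ there is an instance with $r=\kappa=1$ and $\mu\le2$ in which, with probability at least $1-2/n$, some $k$ has $e_k^2>(1-\eta')^{k-1}\smin$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}
The convergence of APGD follows from two properties of the sample graph, both listed in \eqref{eq:E}. The graph is a spectral expander, and the neighbors of each vertex reproduce a few low-order moments of the ground truth. Two questions are left open.
\begin{itemize}
\item The proof of Lemma~\ref{lem:step} needs only $\lambda\le\smin/100$, so the third power of $r$ in the sample complexity comes from the initialization alone. Can it be removed?
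\item The lifting is Lipschitz only on bounded sets, and trimming is what keeps the rows bounded. Is there an equally short proof for the iteration without trimming?
\end{itemize}

\appendices
\section{Proof of Lemma \ref{lem:init}}\label{app:init}
By \eqref{eq:mds}, \eqref{eq:lift} and \eqref{eq:W},
\begin{equation*}
\hat{\m{G}}-\Gs=-\tfrac12\m{J}\big(\m{W}\circ(\m{U}_\star\m{V}_\star^T)\big)\m{J}.
\end{equation*}
Lemma~\ref{lem:had}, with $\m{C}$ an arbitrary unit vector, gives $\Vert\hat{\m{G}}-\Gs\Vert\le\frac12\cdot\lambda\cdot2\cdot2=2\lambda$. By Weyl's inequality, $r$ eigenvalues of $\hat{\m{G}}$ are at least $\smin-2\lambda>2\lambda$ and the others lie in $[-2\lambda,2\lambda]$. So $\mathcal{T}_r(\hat{\m{G}})$ is positive semidefinite, and $\m{P}_0\m{P}_0^T-\Gs$ has spectral norm at most $4\lambda$ and rank at most $2r$. Lemma~\ref{lem:proc} and \eqref{eq:lambda} now give
\begin{equation*}
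\fro{\Delta_0}^2\le\frac2{\smin}\fro{\m{P}_0\m{P}_0^T-\Gs}^2\le\frac{64r\lambda^2}{\smin}=0.08^2\,\smin,
\end{equation*}
as claimed.\qed

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
For $\bpsi\in O(r)$ we have $\pg(\m{P}\bpsi^T)=\pg(\m{P})\bpsi^T$. After rotating $\m{P}$ we may therefore assume that $\Delta=\m{P}-\Ps$. Put $\m{X}:=\m{P}\m{P}^T-\Gs$. Since $\m{P}$ is centered, \eqref{eq:mds}, \eqref{eq:pg} and \eqref{eq:W} give
\begin{equation}\label{eq:split}
\pg(\m{P})=2\m{X}\m{P}-\m{J}\m{N},\qquad \m{N}:=\big[\m{W}\circ(\m{D}(\m{P})-\Ds)\big]\m{P}.
\end{equation}

\subsection{The Sampling Error}
\begin{lemma}\label{lem:noise}
On $\mathcal{E}$, every $\m{P}$ with $\row{\m{P}}\le1$ satisfies $\fro{\m{N}}\le17\lambda\fro{\m{P}-\Ps}$.
\end{lemma}
\begin{proof}
Let $d:=\fro{\m{P}-\Ps}$, $\m{U}':=\m{U}-\m{U}_\star$ and $\m{V}':=\m{V}-\m{V}_\star$. The rows of $\m{U},\m{U}_\star,\m{V}_\star$ have norm at most $2$, and $\fro{\m{U}'},\fro{\m{V}'}\le3d$. By \eqref{eq:lift}, $\m{D}(\m{P})-\Ds=\m{U}\m{V}'^T+\m{U}'\m{V}_\star^T$. Hence
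\begin{equation}\label{eq:three}
\m{N}=\underbrace{\big[\m{W}\circ(\m{U}\m{V}'^T)\big]\m{P}}_{\m{N}_1}
+\underbrace{\big[\m{W}\circ(\m{U}'\m{V}_\star^T)\big](\m{P}-\Ps)}_{\m{N}_2}
+\underbrace{\big[\m{W}\circ(\m{U}'\m{V}_\star^T)\big]\Ps}_{\m{N}_3}.
\end{equation}
Lemma~\ref{lem:had} bounds the first two terms:
\begin{align*}
\fro{\m{N}_1}&\le\lambda\,\row{\m{U}}\,\fro{\m{V}'}\,\row{\m{P}}\le6\lambda d,\\
\fro{\m{N}_2}&\le\lambda\,\row{\m{U}'}\,\row{\m{V}_\star}\,d\le8\lambda d.
\end{align*}
Row $i$ of $\m{N}_3$ equals $(\m{u}(\m{p}_i)-\m{u}(\m{p}_i^\star))^T\m{M}_i$, so $\fro{\m{N}_3}\le\lambda\fro{\m{U}'}\le3\lambda d$.
\end{proof}

\subsection{The Complete-Data Step}
In $\mathcal{B}$ we have $\fro{\Delta}\le0.3\sqrt{\smin}$. So $\Vert\m{P}\Vert\le1.3\sqrt{\smax}$ and $\sigma_r(\m{P}+\Ps)=\sigma_r(2\Ps+\Delta)\ge1.7\sqrt{\smin}$. Lemma~\ref{lem:proc} then gives
\begin{equation}\label{eq:X}
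\fro{\m{X}}\ge1.2\sqrt{\smin}\,\fro{\Delta}\ge4\fro{\Delta}^2.
\end{equation}
Using $\Delta\m{P}^T+\m{P}\Delta^T=\m{X}+\Delta\Delta^T$, the Cauchy--Schwarz inequality and \eqref{eq:X}, we get
\begin{equation*}
\langle2\m{X}\m{P},\Delta\rangle=\langle\m{X},\m{X}+\Delta\Delta^T\rangle\ge\tfrac34\fro{\m{X}}^2.
\end{equation*}
Also $\fro{2\m{X}\m{P}}^2\le4\Vert\m{P}\Vert^2\fro{\m{X}}^2\le7\smax\fro{\m{X}}^2$. For $\eta\le1/(14\smax)$ it follows that
\begin{equation*}
\fro{\Delta-2\eta\m{X}\m{P}}^2\le\fro{\Delta}^2-\eta\big(\tfrac32-7\eta\smax\big)\fro{\m{X}}^2
\le\fro{\Delta}^2-\eta\fro{\m{X}}^2\le(1-1.4\eta\smin)\fro{\Delta}^2.
\end{equation*}
Take square roots, and add the sampling error using \eqref{eq:split} and Lemma~\ref{lem:noise}:
\begin{equation*}
\fro{\Delta-\eta\pg(\m{P})}\le(1-0.7\eta\smin+17\eta\lambda)\fro{\Delta}.
\end{equation*}
Since $\lambda\le\smin/100$, this proves Lemma~\ref{lem:step}.\qed

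\section{Supporting Lemmas}\label{app:support}
\begin{lemma}[Matrix Bernstein, {\cite[Thm.~1.6]{Tropp}}]\label{lem:bern}
Let $\m{S}_l$ be finitely many independent, mean-zero, $d_1\times d_2$ random matrices with $\Vert\m{S}_l\Vert\le B$ almost surely. Suppose that $\Vert\sum_l\mathbb{E}\m{S}_l\m{S}_l^T\Vert$ and $\Vert\sum_l\mathbb{E}\m{S}_l^T\m{S}_l\Vert$ are at most $\nu$. Then for all $t>0$,
\begin{equation*}
\mathbb{P}\Big\{\Big\Vert\sum_l\m{S}_l\Big\Vert\ge t\Big\}\le(d_1+d_2)\exp\Big(\frac{-t^2}{2\nu+2Bt/3}\Big).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:event}
Under the assumptions of Theorem~\ref{thm}, $\mathbb{P}(\mathcal{E})\ge1-n^{1-\beta}$.
\end{lemma}
\begin{proof}
The $W_{ij}$, $i<j$, are independent and have mean zero, with $|W_{ij}|\le1/p$ and $\mathbb{E}W_{ij}^2\le1/p$. With $\m{e}_i$ the standard basis vectors, write
\begin{equation*}
\m{W}=\sum_{i<j}W_{ij}(\m{e}_i\m{e}_j^T+\m{e}_j\m{e}_i^T),\qquad
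\mathrm{vec}(\m{M}_i)=\sum_{j\ne i}W_{ij}\,\mathrm{vec}\big(\m{v}(\m{p}_j^\star)\m{p}_j^{\star T}\big).
\end{equation*}
In the first sum the fixed matrices have norm $1$, and their squares add up to $(n-1)\m{I}$. In the second the fixed vectors have norm at most $\frac54\cdot\frac12\le1$ and dimension $r(r+2)\le n^2-1$. So Lemma~\ref{lem:bern} applies to each of these $n+1$ sums with $B=1/p$ and $\nu=n/p$. Taking $t=\lambda\le n$, a union bound gives
\begin{equation*}
\mathbb{P}(\mathcal{E}^c)\le(2n+n^3)\exp\Big(-\frac{p\lambda^2}{3n}\Big)
\le n^4\exp\Big(-\frac{np}{480000\,\mu^2r^3\kappa^2}\Big)\le n^{1-\beta}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[cf.\ \cite{BJ,ChenLi}]\label{lem:had}
For all $\m{A},\m{B}\in\mathbb{R}^{n\times d_1}$ and $\m{C}\in\mathbb{R}^{n\times d_2}$,
\begin{equation*}
\fro{[\m{W}\circ(\m{A}\m{B}^T)]\m{C}}\le\Vert\m{W}\Vert\,\row{\m{A}}\Big(\sum_j\Vert\m{b}_j\Vert_2^2\Vert\m{c}_j\Vert_2^2\Big)^{1/2}.
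\end{equation*}
\end{lemma}
\begin{proof}
Let $\m{K}$ have rows $\mathrm{vec}(\m{b}_j\m{c}_j^T)^T$. Row $i$ of the matrix on the left is $\m{a}_i^T\sum_jW_{ij}\m{b}_j\m{c}_j^T$. Its norm is at most $\Vert\m{a}_i\Vert_2$ times the norm of row $i$ of $\m{W}\m{K}$. Now use $\fro{\m{W}\m{K}}\le\Vert\m{W}\Vert\fro{\m{K}}$.
\end{proof}

\begin{lemma}[cf.\ \cite{Tu,GJZ}]\label{lem:proc}
Let $\m{P}\in\mathbb{R}^{n\times r}$, let $\m{Q}=\Ps\bpsi$ attain $\dist(\m{P},\Ps)$, and let $\Delta=\m{P}-\m{Q}$. Then
\begin{equation*}
\fro{\m{P}\m{P}^T-\Gs}^2\ge\tfrac12\sigma_r(\m{P}+\m{Q})^2\fro{\Delta}^2\ge\tfrac12\smin\fro{\Delta}^2.
\end{equation*}
\end{lemma}
\begin{proof}
The optimal $\bpsi$ maximizes $\mathrm{tr}(\m{P}^T\Ps\bpsi)$, so $\m{P}^T\m{Q}$ is symmetric positive semidefinite by the polar decomposition. Put $\m{S}:=\m{P}+\m{Q}$. Then $\m{S}^T\Delta=\m{P}^T\m{P}-\m{Q}^T\m{Q}$ is symmetric, and therefore
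\begin{equation*}
4\fro{\m{P}\m{P}^T-\Gs}^2=\fro{\m{S}\Delta^T+\Delta\m{S}^T}^2=2\fro{\m{S}\Delta^T}^2+2\fro{\m{S}^T\Delta}^2\ge2\sigma_r(\m{S})^2\fro{\Delta}^2.
\end{equation*}
Finally, $\m{S}^T\m{S}=\m{P}^T\m{P}+2\m{P}^T\m{Q}+\m{Q}^T\m{Q}\succcurlyeq\m{Q}^T\m{Q}\succcurlyeq\smin\m{I}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:prop}
\subsection{Parts (i) and (ii)}
Let $\m{m}_k:=\m{Y}_k^T\m{1}/n$, $d_k:=\dist(\m{Y}_k,\Ps)$ and $\m{Z}_k:=\m{Y}_k-\eta\pg(\m{Y}_k)$. For every $\bpsi\in O(r)$,
\begin{equation*}
\fro{\m{Y}_k-\Ps\bpsi}^2=\fro{\m{J}\m{Y}_k-\Ps\bpsi}^2+n\Vert\m{m}_k\Vert_2^2.
\end{equation*}
So one matrix $\m{Q}_k=\Ps\bpsi_k$ attains both $d_k$ and $e_k$, and $d_k^2=e_k^2+n\Vert\m{m}_k\Vert_2^2$. Suppose that $d_k\le\fro{\Delta_0}$, as is true for $k=1$. Then $\m{J}\m{Y}_k\in\mathcal{B}$ by Lemma~\ref{lem:init}. By \eqref{eq:transl} and Lemma~\ref{lem:step}, $\m{Z}_k$ has centroid $\m{m}_k$ and
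\begin{equation}\label{eq:Z}
\fro{\m{Z}_k-\m{Q}_k-\m{1}\m{m}_k^T}\le(1-\eta')e_k.
\end{equation}
Consequently
\begin{equation}\label{eq:mono}
d_{k+1}^2\le\fro{\m{Y}_{k+1}-\m{Q}_k}^2\le\fro{\m{Z}_k-\m{Q}_k}^2\le(1-\eta')^2e_k^2+n\Vert\m{m}_k\Vert_2^2\le d_k^2-\eta'e_k^2.
\end{equation}
By induction these bounds hold for all $k$. Thus $\sum_ke_k^2<\infty$, which proves (i).

For (ii), note that $\Vert\m{m}_k\Vert_2\le d_k/\sqrt n\le0.08\sqrt{\smin/n}\le0.08\tau$. So $\mathcal{P}_I$ fixes $\m{Q}_k+\m{1}\m{m}_k^T$, and \eqref{eq:Z} gives
\begin{equation*}
e_{k+1}\le\fro{\m{Y}_{k+1}-\m{Q}_k-\m{1}\m{m}_k^T}\le(1-\eta')e_k.
\end{equation*}
Together with $e_1\le\fro{\Delta_0}$, this proves (ii).\qed

\subsection{Part (iii)}
Let $r=1$ and $n=3\ell+2$ with $\ell$ large. Let $\Ps$ have $\ell+1$ entries $\tau$, then $2\ell$ entries $-\tau/2$, and a last entry $-\tau$. It is centered, $\smin=(3\ell/2+2)\tau^2$, and \eqref{eq:inc} holds with equality for $\mu=n\tau^2/\smin\le2$. Take $\epsilon=n^{-3}$ and $p=(1+\epsilon)^{-2}\ge1-2\epsilon$, which meets the sampling condition for large $n$. With probability at least $1-n^2\epsilon-n^{1-\beta}\ge1-2/n$, every pair is sampled and $\mathcal{E}$ holds. Assume this.

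Then $\m{P}_0=\pm(1+\epsilon)\Ps$. The iteration commutes with a change of sign, so we take the plus sign. After trimming, $\m{Y}_1-\Ps$ has $2\ell$ nonzero entries, each equal to $-\epsilon\tau/2$. Hence
\begin{equation*}
\m{1}^T\m{Y}_1=-\epsilon\tau\ell,\qquad d_1=\epsilon\tau\sqrt{\ell/2}<\tau/2.
\end{equation*}
A vector within $d_1$ of $\Ps$ is closer to $\Ps$ than to $-\Ps$. By \eqref{eq:mono} and induction, $\m{Q}_k=\Ps$ and $\Vert\m{Z}_k-\Ps\Vert_2\le d_1$ for all $k$. So only the last entry of $\m{Z}_k$ can lie below $-\tau$, and by at most $d_1$. Trimming raises no other entry, and therefore $\m{1}^T\m{Y}_{k+1}\le\m{1}^T\m{Y}_k+d_1$.

At $k=\lfloor\sqrt{\ell/2}\rfloor$ we thus still have $\m{1}^T\m{Y}_k\le-\epsilon\tau\ell/2$. The last entry of $\m{Y}_k$ is at least $-\tau$, so the last entry of $\m{J}\m{Y}_k-\Ps$ is at least $\epsilon\tau\ell/(2n)\ge\epsilon\tau/10$. Since $\smin\le n\tau^2$, this gives $e_k^2\ge\smin/(100n^7)$. For large $n$ that exceeds $(1-\eta')^{k-1}\smin$, because $k$ is of order $\sqrt n$.\qed

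\end{document}
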